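# Beyond Ellipsoids: Convex Polynomial Relaxations of the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász theta number is the best upper bound on the stability number that one can obtain from a single ellipsoid passing through all extreme points of the stable set polytope. It is shown that far stronger bounds can arise when the quadratic defining the ellipsoid is replaced with a convex polynomial of higher, but fixed, degree. For almost all graphs on $n$ vertices, the best bound falls from order $\sqrt n$ in degree two to $n^{1/4+o(1)}$ in degree four, and to order $\log n$ in degree six. A degree depending only on $\epsilon$ brings it within a factor $1+\epsilon$ of the stability number for almost all graphs. The same holds for all graphs if the degree may also depend on the maximum vertex degree. No fixed degree achieves a constant factor on all graphs. The results concern the strength of the relaxations, and no efficient way of verifying their convexity is claimed.

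**Keywords:** stable set problem, convex polynomials, Lovász theta number, random graphs.

## 1 Introduction

A set of vertices in a graph $G=(V,E)$ is *stable* if it spans no edge, and the largest size of such a set is the *stability number* $\alpha(G)$. The standard upper bound on $\alpha(G)$ is the *theta number* $\theta(G)$ of Lovász [15], which is computed by semidefinite programming (SDP).

Giandomenico, Letchford, Rossi & Smriglio [13] showed that this bound can be captured by one convex constraint in the original space. Among the ellipsoids whose boundary contains the incidence vector of every stable set, the best one for maximising $\sum_i x_i$ gives exactly $\theta(G)$.

In this paper we ask what happens when the constraint is allowed to be a convex polynomial of degree $d$, still vanishing at every one of those vectors. We call the resulting convex set an *oval*, and write $\theta_d(G)$ for the best bound. Thus $\theta_2(G)=\theta(G)$.

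One might expect little gain, since it is hard for a convex polynomial to have so many prescribed zeros. Moreover, the usual ways of raising the degree do not help on typical graphs. The random graph $G_{n,1/2}$ has stability number about $2\log_2 n$, yet every fixed level of the sum-of-squares hierarchy gives a bound of $n^{1/2-o(1)}$ [2].

Ovals behave quite differently. With probability tending to one, $G_{n,1/2}$ has the following bounds, of which only the first was known.

| Degree $d$ | $\theta_d(G_{n,1/2})$ | Reference |
|---|---|---|
| $2$ | $\Theta(n^{1/2})$ | [14] |
| $4$ | $\Omega(n^{1/4})$ and $O(n^{1/4}\log^{11/4}n)$ | Corollary 1 |
| $6$ | $\Theta(\log n)$ | Corollary 2 |
| $d(\epsilon)$ | at most $(1+\epsilon)\,\alpha(G_{n,1/2})$ | Theorem 6 |

So a single convex sextic inequality determines the stability number of almost every graph up to a constant factor, and six is the least degree for which this is true.

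We also prove two worst-case results. On graphs of maximum vertex degree $\Delta$, a degree depending only on $\Delta$ and $\epsilon$ achieves the factor $1+\epsilon$ (Theorem 6). On general graphs, the ratio $\theta_d/\alpha$ is unbounded for every $d$ (Theorem 7).

We remark that our quartics and sextics are given by short explicit formulae. Their convexity, however, depends on properties of the graph that we do not know how to check efficiently. We therefore obtain no polynomial-time certificates.

Section 2 recalls the earlier work that we use. Ovals are introduced in Section 3. Section 4 deals with degree four, Section 5 with higher degrees, and Section 6 lists some open questions.

## 2 Literature Review

Throughout, $n=|V|\ge2$, $e$ is the all-ones vector and $e_i$ is the $i$th unit vector. The incidence vector of $S\subseteq V$ is $\chi^S$, and we call it a *stable vector* if $S$ is stable. The convex hull of the stable vectors is $\mathrm{STAB}(G)$. The *Seidel matrix* $A$ of $G$ has zero diagonal, with $A_{ij}=-1$ for edges and $A_{ij}=1$ for non-edges. We abbreviate "with probability tending to one as $n\to\infty$" to "a.a.s.".

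### 2.1 Ellipsoids

Fujie & Tamura [11] considered the sets $\{x: f(x)\le0\}$ in which $f$ is convex and of the form

$$f(x)=\sum_{i\in V}\lambda_i(x_i^2-x_i)+\sum_{\{i,j\}\in E}\mu_{ij}x_ix_j. \tag{1}$$

They proved that the intersection of these (possibly unbounded) ellipsoids is the theta body of $G$. In particular, none of them gives a bound below $\theta(G)$. Conversely:

**Theorem 1 (Giandomenico et al. [13])** *For every graph $G$, there is a convex function $f$ of the form (1) with $\max\{e\cdot x: f(x)\le0\}=\theta(G)$.*

A related technique is the convex reformulation of 0-1 quadratic programs [3]. It has been extended to polynomial objectives [8], but there too the convex function produced is quadratic.

### 2.2 Random graphs

The following hold a.a.s. for $G=G_{n,1/2}$. The stability number is $(2+o(1))\log_2n$ [6], the spectral norm $\|A\|$ is $O(\sqrt n)$ [12], and $\theta(G)=\Theta(\sqrt n)$ [14]. (See [18] for recent sharper estimates.) Any fixed number of Lovász–Schrijver rounds leaves the bound at order $\sqrt n$ [9]. The sum-of-squares relaxation of any fixed degree has value at least $n^{1/2-o(1)}$ [2].

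Frieze & Kannan [10] and Brubaker & Vempala [7] showed that certain tensor norms, which are not known to be efficiently computable, can detect cliques much smaller than $\sqrt n$. We will use the *parity form*

$$T(u,v,w,z)=\sum_{i,j,l,m}A_{ij}A_{il}A_{im}A_{jl}A_{jm}A_{lm}\,u_iv_jw_lz_m.$$

Let $\tau(G)$ be its maximum over quadruples of Euclidean unit vectors. The next result is the order-four case of Theorem 1 in [7], in the multilinear form proved in Section 3.2 of that paper.

**Theorem 2 (Brubaker & Vempala [7])** *A.a.s., $\tau(G_{n,1/2})=O(\sqrt n\log^{11/2}n)$.*

### 2.3 Convex polynomials

Deciding whether a quartic is convex is $\mathcal{NP}$-hard [1]. Blekherman [4] proved that there are convex forms that are not sums of squares, and Saunderson [19] found an explicit one. Saunderson used an observation from [5, Theorem 4.75]: a form of even degree that is sufficiently close to $1$ on the unit sphere is convex. Our constructions owe to this observation the idea of hiding a polynomial with a small Hessian beneath a strongly convex one.

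## 3 On Ovals

### 3.1 Definition and first properties

**Definition 1** *An "oval of degree $d$" for $G$ is a set $\{x\in\mathbb R^n:f(x)\le0\}$, where $f$ is a convex polynomial of degree at most $d$ that vanishes at every stable vector. The "bound" of an oval is the supremum of $e\cdot x$ over it. The infimum of these bounds is denoted by $\theta_d(G)$.*

Every oval contains $\mathrm{STAB}(G)$. The quadratics that vanish at all stable vectors are exactly those of the form (1), and a non-affine convex polynomial has even degree. Hence the bounds of interest are

$$\theta(G)=\theta_2(G)\ge\theta_4(G)\ge\theta_6(G)\ge\dots\ge\alpha(G).$$

As with ellipsoids, there is a Lagrangian form.

**Lemma 1** *If an oval of degree $d$ has finite bound $t$, then there is a non-negative convex polynomial $g$, of degree at most $d$, with $g(\chi^S)=t-|S|$ for every stable set $S$.*

**Proof.** The defining polynomial $f$ is non-zero, and it is non-positive on the full-dimensional set $\mathrm{STAB}(G)$. So it is negative somewhere, and Slater's condition holds. There is therefore a multiplier $\phi\ge0$ for which $g=t-e\cdot x+\phi f$ is non-negative. $\square$

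Even a very small graph may have no oval that attains $\alpha(G)$.

**Example 1:** Let $G$ be the 5-hole, and suppose that some oval has bound $2$. The polynomial $g$ then vanishes at the five stable vectors of size two, which are affinely independent. It vanishes on their convex hull, and hence on the hyperplane $e\cdot x=2$. Being convex, it must be a function of $s=e\cdot x$ alone. A convex polynomial taking the values $2,1,0$ at $s=0,1,2$ equals $2-s$, which contradicts non-negativity. $\square$

### 3.2 Notation

Our constructions use a scale $k>0$, which will be comparable with the bound obtained. Put

$$\sigma=\frac1k\sum_ix_i,\qquad \rho_j=\frac1k\sum_ix_i^j,\qquad \nu_j=\frac1k\sum_ix_i^jv_i^2 .$$

Here $v\in\mathbb R^n$ is an arbitrary direction. Primes denote derivatives at $x$ in the direction $v$, so $f$ is convex if and only if $f''\ge0$ for all $x$ and $v$. Direct calculation and Cauchy–Schwarz give

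$$\sigma''=0,\qquad \rho_j''=j(j-1)\nu_{j-2},\qquad (\rho_j')^2\le j^2\rho_2\,\nu_{2j-4}\qquad(j\ge2). \tag{2}$$

At a 0-1 vector, every $\rho_j$ with $j\ge2$ equals $\sigma$.

We write $a\lesssim b$ when $a$ is at most a constant times $b$. The constant is absolute unless we say otherwise.

## 4 Quartic Ovals

In Subsection 4.1, we turn the parity form into an oval. In Subsection 4.2, we prove a lower bound on $\theta_4$, which shows that this oval is optimal for random graphs up to a polylogarithmic factor.

### 4.1 An upper bound

**Theorem 3** *Every graph satisfies $\theta_4(G)\le14\max\{9,\sqrt{\tau(G)}\}$.*

**Proof.** Let $\tau=\tau(G)$, $k=2\max\{9,\sqrt\tau\}$ and $u=\rho_2-\sigma$. Define

$$f=\sigma\Big(\sigma-\frac1k\Big)\Big(\sigma-\frac2k\Big)\Big(\sigma-\frac3k\Big)-\frac{T(x,x,x,x)}{k^4}+\sigma^2u+9u^2+200u.$$

At a stable vector of size $s$, we have $u=0$ and $T(x,x,x,x)=s(s-1)(s-2)(s-3)$. So $f$ vanishes there.

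For convexity, first consider $F=\sigma^4+\sigma^2u+9u^2+200u$. We have

$$F''=(12\sigma^2+2u)(\sigma')^2+4\sigma\sigma'u'+18(u')^2+(2\sigma^2+36u+400)\nu_0 .$$

Now $4\sigma\sigma'u'\ge-2\sigma^2(\sigma')^2-2(u')^2$. Also, $\sigma'=\rho_2'-u'$ and (2) give $8(u')^2\ge4(\sigma')^2-32\rho_2\nu_0$. Therefore

$$\begin{aligned}F''&\ge(10\sigma^2-2\sigma+2\rho_2+4)(\sigma')^2+(2\sigma^2-36\sigma+4\rho_2+400)\nu_0\\ &\ge(1+\sigma^2)(\sigma')^2+4\rho_2\nu_0 .\end{aligned}$$

The remainder is $f-F=-6\sigma^3/k+11\sigma^2/k^2-6\sigma/k^3-T(x,x,x,x)/k^4$, and it satisfies

$$(f-F)''\ge-\frac{18}{k}(1+\sigma^2)(\sigma')^2-\frac{12\tau}{k^2}\rho_2\nu_0 .$$

Since $k\ge18$ and $k^2\ge4\tau$, the polynomial $f$ is convex.

Finally, $|T(x,x,x,x)|/k^4\le\rho_2^2/4\le(u^2+\sigma^2)/2$ and $u\ge-\sigma$. For $\sigma\ge7$, this gives

$$f\ge\sigma^4-\tfrac43\sigma^3-\tfrac12\sigma^2-201\sigma>0 .$$

So the bound of the oval is at most $7k$. $\square$

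### 4.2 A lower bound

Lower bounds for SDP relaxations are usually proved by exhibiting a linear functional that is non-negative on squares. That is not enough here, since non-negative convex quartics need not be sums of squares. We work instead with inequalities that come from the Hessian.

Let

$$h(y)=B(y,y)+C(y,y,y)+D(y,y,y,y), \tag{3}$$

where $B$, $C$ and $D$ are symmetric multilinear forms with entries $B_{ij}$, $C_{ijl}$ and $D_{ijlm}$. Write $D(z)=D(z,z,z,z)$ and, for matrices $M$ and $N$,

$$D[M,N]=\sum_{i,j,l,m}D_{ijlm}M_{ij}N_{lm}.$$

This depends only on the symmetric parts of $M$ and $N$. We say that $P$ *dominates* $M$ if $-P\preceq(M+M^T)/2\preceq P$.

**Lemma 2** *Suppose that $h$ is convex. Then, for all $z,v\in\mathbb R^n$:*

*(a) $B(v,v)\ge0$, $D(z,z,v,v)\ge0$ and $C(z,v,v)^2\le\frac83B(v,v)D(z,z,v,v)$;*

*(b) if $P$ dominates $M$ and $Q$ dominates $N$, then $|D[M,N]|\le D[P,Q]$;*

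*(c) both $D(z,z,v,v)$ and $|D(z,z,z,v)|$ are at most $D(z)+D(v)$.*

**Proof.** The second derivative of $h$ at $sz$ in the direction $v$ is $2B(v,v)+6sC(z,v,v)+12s^2D(z,z,v,v)$. It is non-negative for all real $s$, which gives (a).

By (a), $D[\cdot,\cdot]$ is non-negative on pairs of positive semidefinite matrices. Part (b) follows from

$$D[P+M,Q\pm N]+D[P-M,Q\mp N]=2D[P,Q]\pm2D[M,N].$$

For (c), note that $0\le D(z+v,z+v,z-v,z-v)=D(z)-2D(z,z,v,v)+D(v)$, and that (b) gives $2|D(z,z,z,v)|\le D(z)+D(z,z,v,v)$. $\square$

The functional in the next proof is of the kind used for cliques in [9, 16]. Our task is to show that it satisfies Jensen's inequality for every convex quartic.

**Theorem 4** *There is an absolute constant $c>0$ such that, for every graph, the point $c\,(n\|A\|)^{-1/2}e$ lies in every oval of degree four. In particular,*

$$\theta_4(G)\ge c\sqrt{n/\|A\|}.$$

**Proof.** Let $\lambda=\|A\|$, $\mu=\sqrt{n\lambda}$ and $p=c/\mu$, where $c\le1/4$ will be chosen later. Since $\sqrt{n-1}\le\lambda\le n$, we have $1\le\lambda\le\mu$, $n\le\mu^2$ and $n\le2\lambda^2$.

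Define a linear functional $L$ on polynomials by giving each monomial with support $S$ the value

$$p^{|S|}\prod_{\{i,j\}\subseteq S}(1+A_{ij}),$$

the product being over pairs of distinct vertices. This value is zero unless $S$ is stable.

Let $f$ define an oval of degree four. By Möbius inversion, the coefficients in $f$ of the monomials with any given stable support sum to zero. Hence $L(f)=0$. Put $y=x-pe$ and write

$$f(x)=f(pe)+\nabla f(pe)\cdot y+h(y).$$

Then $h$ is convex, non-negative and of the form (3). As $L(1)=1$ and $L(y_i)=0$, we obtain $f(pe)=-L(h)$. It therefore suffices to prove that $L(h)\ge0$.

*Step 1: expanding $L(h)$.* For distinct vertices $i_1,\dots,i_r$ and univariate polynomials $\phi_1,\dots,\phi_r$,

$$L\Big(\prod_{s=1}^r\phi_s(x_{i_s})\Big)=\sum_H\ \prod_{s=1}^rw_s(H)\prod_{\{s,t\}\in H}A_{i_si_t}. \tag{4}$$

Here $H$ ranges over the graphs on $\{1,\dots,r\}$. The weight $w_s(H)$ is $p\phi_s(1)+(1-p)\phi_s(0)$ if $s$ is isolated in $H$, and $p(\phi_s(1)-\phi_s(0))$ otherwise. Indeed, both sides are linear in each $\phi_s$, and they agree on monomials.

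We apply (4) to the monomials $y_{i_1}^{b_1}\cdots y_{i_r}^{b_r}$ of $h$, where all $b_s\ge1$. Each weight is at most $2p$ in absolute value, and it is zero if $s$ is isolated and $b_s=1$. Define the non-negative quantities

$$\Gamma=\sum_i(B_{ii}+D_{iiii}),\qquad\Gamma^+=\sum_{i\ne j}(1+A_{ij})D_{iijj}.$$

Lemma 2(a) gives $h(se_i)\ge(s^2B_{ii}+s^4D_{iiii})/6$. So the monomials with $r=1$ contribute at least

$$p\sum_ih((1-p)e_i)\ge p\Gamma/20.$$

Next, for $i\ne j$,

$$L(y_i^2y_j^2)=p^2(1-p)^2+p^2(1-2p)^2A_{ij}\ge p^2(1+A_{ij})/4 .$$

So the monomials with exponents $b=(2,2)$ contribute at least $3p^2\Gamma^+/4$.

The rest of $L(h)$ is a combination of boundedly many sums $\Sigma(b,H)$, with coefficients $O(p^r)$. The sum $\Sigma(b,H)$ runs over distinct $i_1,\dots,i_r$. Its summand is the entry of $B$, $C$ or $D$ in which $i_s$ occurs $b_s$ times, multiplied by $\prod_{\{s,t\}\in H}A_{i_si_t}$. No $s$ with $b_s=1$ is isolated in $H$. We will prove that

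$$|\Sigma(b,H)|\lesssim\begin{cases}\mu^{r-1}\Gamma&\text{if }H\ne K_4,\\ \mu^3\Gamma+\mu^2\Gamma^+&\text{if }H=K_4.\end{cases} \tag{5}$$

Since $p\mu=c$, these sums then contribute $O(c)\,(p\Gamma+p^2\Gamma^+)$ in total. Thus $L(h)\ge0$ for a small enough absolute constant $c$.

*Step 2: two basic estimates.* Let $a_i$ be the $i$th column of $A$, and put $\Lambda_i=\mathrm{Diag}(a_i)$ and $I_i=e_ie_i^T$. By Lemma 2(c),

$$D[I,I]=\sum_{i,j}D_{iijj}\lesssim n\Gamma. \tag{6}$$

Since $a_ia_i^T\preceq nI$ and $\sum_ia_ia_i^T=A^2\preceq\lambda^2I$, we get

$$\sum_iD(a_i)\le n\lambda^2D[I,I]\lesssim\mu^4\Gamma.$$

Applying Lemma 2(c) to $e_i$ and $a_i/\mu$ now gives

$$\sum_i\big|D(\underbrace{a_i,\dots,a_i}_{q},\underbrace{e_i,\dots,e_i}_{4-q})\big|\lesssim\mu^q\Gamma\qquad(q=1,2,3). \tag{7}$$

Below, $N_i$ stands for one of $A$, $\Lambda_iA$, $A\Lambda_i$ and $\Lambda_iA\Lambda_i$. Each is dominated by $\lambda I$. All estimates of sums refer to their absolute values.

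*Step 3: two indices.* Here $H$ is a single edge, and the sums are

$$\sum_{i,j}B_{ij}A_{ij},\qquad\sum_iC(a_i,e_i,e_i),\qquad\sum_iD(a_i,e_i,e_i,e_i).$$

The first is at most $\lambda\Gamma$, as $B\succeq0$. The second is $O(\mu\Gamma)$ by Lemma 2(a), Cauchy–Schwarz and (7) with $q=2$. The third is $O(\mu\Gamma)$ by (7).

*Step 4: three indices.* We bound the sums over all triples $(i,j,l)$, and then the contribution of triples with a repeated index.

Let $b=(1,1,1)$, and name the indices so that $j$ and $l$ are joined in $H$. The sum is $\sum_i\sum_{j,l}C_{ijl}(N_i)_{jl}$. For each $i$, let $v$ run over an orthonormal eigenbasis of the symmetric part of $N_i$. By Lemma 2(a), Cauchy–Schwarz and (6), the sum is at most

$$\lambda\sum_i\sum_v|C(e_i,v,v)|\lesssim\lambda\sum_i\sqrt{\Gamma D[I_i,I]}\le\lambda\sqrt{n\Gamma D[I,I]}\lesssim\mu^2\Gamma .$$

The same calculation with the standard basis gives $\sum_{i,j}|C_{ijj}|\lesssim n\Gamma$, which covers repeated indices.

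Let $b=(2,1,1)$, so that the entries are $D_{iijl}$. If $j$ and $l$ are joined, the sum is $\sum_iD[I_i,N_i]$, which is at most $\lambda D[I,I]\lesssim\mu^2\Gamma$. Otherwise both are joined to $i$, and (7) with $q=2$ applies. Repeated indices contribute $O(n\Gamma)$, by Lemma 2(c).

*Step 5: four indices.* Note first that $\lambda^2D[I,I]\lesssim\mu^3\Gamma$. Since $2|D_{iijl}|\le D_{iijj}+D_{iill}$, repeated indices contribute $O(nD[I,I])=O(\mu^3\Gamma)$. So we may sum over all quadruples $(i,j,l,m)$. Up to isomorphism, there are seven graphs $H$ without isolated vertices.

- *Two disjoint edges.* The sum is $D[A,A]$, which is at most $\lambda^2D[I,I]$.

- *The star.* This is covered by (7) with $q=3$.

- *The path, or the triangle with a pendant edge.* Let $m$ be a leaf and $i$ its neighbour. The sum is $\sum_iD[e_ia_i^T,N_i]$. The matrix $e_ia_i^T$ is dominated by $(\lambda I_i+a_ia_i^T/\lambda)/2$, and the sum of these matrices over $i$ is at most $\lambda I$. This gives the bound $\lambda^2D[I,I]$.

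- *The 4-cycle, or $K_4$ minus an edge.* Let $l$ and $m$ be non-adjacent in $H$, and put $z_{ij}=\Lambda_ia_j=\Lambda_ja_i$. As $(I_i+I_j)/2$ dominates $e_ie_j^T$, the sum is at most
$$\sum_{i,j}|D[e_ie_j^T,z_{ij}z_{ij}^T]|\le\sum_{i,j}D[I_i,z_{ij}z_{ij}^T]=\sum_iD[I_i,\Lambda_iA^2\Lambda_i]\le\lambda^2D[I,I].$$

- *The complete graph.* Put $U_{ij}=(I+\Lambda_i)(I+\Lambda_j)$, and consider
$$R=\sum_{i,j}A_{ij}\,D[e_ie_j^T,\,U_{ij}AU_{ij}].$$
Expanding $U_{ij}$ shows that $R$ is the total of the sums for the sixteen graphs that contain the edges $ij$ and $lm$. All of these except $K_4$ have been treated, so it remains to bound $R$. The matrix $U_{ij}AU_{ij}$ is dominated by $\lambda U_{ij}^2$, and $U_{ij}^2\preceq8(I+\Lambda_i)$. Hence
$$|R|\le\lambda\sum_{i,j}D[I_i,U_{ij}^2]\le8\lambda n\sum_iD[I_i,I+\Lambda_i]\le8\mu^2(\Gamma+\Gamma^+).$$

This proves (5), and with it the theorem. $\square$

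Theorems 2, 3 and 4, together with the estimate $\|A\|=O(\sqrt n)$, yield:

**Corollary 1** *A.a.s., $n^{1/4}\lesssim\theta_4(G_{n,1/2})\lesssim n^{1/4}\log^{11/4}n$.*

## 5 Ovals of Higher Degree

The results for degrees two and four suggest a bound of about $n^{1/d}$ in degree $d$. In Subsection 5.1, we show that this pattern breaks at once. In Subsection 5.2, we approach the stability number itself, and in Subsection 5.3 we exhibit graphs for which this is impossible.

### 5.1 Sextic ovals

Let $\hat A=A+I$, and let $\kappa(G)$ be the smallest $\kappa$ such that

$$|w^T\hat Aw|\le\kappa\,\|w\|_1\|w\|_2\qquad\text{for all }w\in\mathbb R^n.$$

Taking $w$ to be a stable vector shows that $\alpha(G)\le\kappa(G)^2$. Our main construction matches this bound up to a constant. It applies the triangle form of Frieze & Kannan [10] to the *squares* of the variables. The same substitution turns the Motzkin–Straus program [17] into a problem on the sphere.

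**Theorem 5** *Every graph satisfies $\theta_6(G)\le14400\,\kappa(G)^2$.*

**Proof.** Let $\kappa=\kappa(G)$ and take any $k\ge900\kappa^2$. Define the symmetric trilinear form

$$R(y,z,w)=\sum_{i,j,l}\hat A_{ij}\hat A_{il}\hat A_{jl}\,y_iz_jw_l .$$

With products of vectors taken entrywise, let $f=P-Q$, where

$$P=\rho_2^3+\rho_2\rho_4+\rho_6-2\rho_2^2+15\rho_2+\sigma^2-16\sigma,\qquad Q=\frac{R(x^2,x^2,x^2)}{k^3}. \tag{8}$$

At a stable vector, $P=Q=\sigma^3$, so $f$ vanishes. We will compare both second derivatives with

$$W=(1+\rho_2^2+\rho_4)\nu_0+\rho_2\nu_2+\nu_4+(\sigma')^2 .$$

First consider $P$. From (2),

$$\begin{aligned}(\rho_2^3)''&=6\rho_2^2\nu_0+6\rho_2(\rho_2')^2,\\ (\rho_2\rho_4)''&=2\rho_4\nu_0+12\rho_2\nu_2+2\rho_2'\rho_4',\\ |2\rho_2'\rho_4'|&\le8|\rho_2'|\sqrt{\rho_2\nu_4}\le4\rho_2(\rho_2')^2+4\nu_4,\\ (\rho_2^2)''&=4\rho_2\nu_0+2(\rho_2')^2\le12\rho_2\nu_0 .\end{aligned}$$

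Since $6s^2-24s+30\ge s^2+1$ for all real $s$, it follows that

$$P''\ge(6\rho_2^2-24\rho_2+30+2\rho_4)\nu_0+12\rho_2\nu_2+26\nu_4+2(\sigma')^2\ge W.$$

Now consider $Q$. Multiplying $w$ entrywise by a column of $\hat A$ changes neither $\|w\|_1$ nor $\|w\|_2$. Hence

$$|R(y,w,w)|\le\kappa\,\|y\|_1\|w\|_1\|w\|_2. \tag{9}$$

We have $k^3Q''=6R(v^2,x^2,x^2)+24R(x^2,xv,xv)$ and $\|xv\|_1\le\|x\|_2\|v\|_2$. So (9) gives

$$|Q''|\le\frac{\kappa}{\sqrt k}\Big(6\rho_2\sqrt{\rho_4}\,\nu_0+24\sqrt{\rho_2^2\nu_0\cdot\rho_2\nu_2}\Big)\le\frac{15\kappa}{\sqrt k}\,W\le\frac W2 .$$

Thus $f$ is convex, and in fact

$$f''\ge\tfrac12\big(\nu_0+\nu_4+(\sigma')^2\big). \tag{10}$$

Finally, (9) gives $|Q|\le\rho_2^2\sqrt{\rho_4}\le(\rho_2^3+\rho_2\rho_4)/2$. As $\rho_2^3/2-2\rho_2^2+2\rho_2\ge0$, we obtain

$$f\ge\rho_2+\rho_6+\sigma^2-16\sigma. \tag{11}$$

So $\sigma\le16$ on the oval, and its bound is at most $16k$. $\square$

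**Corollary 2** *A.a.s., $\kappa(G_{n,1/2})^2=O(\log n)$, and hence $\theta_6(G_{n,1/2})=\Theta(\log n)$.*

**Proof.** The argument is standard. For fixed unit vectors $u$ and $v$, Hoeffding's inequality gives $\Pr(|u^TAv|>s)\le2\exp(-s^2/4)$. There are at most $n^{2a}$ submatrices of size $a\times a$, and the unit sphere in $\mathbb R^a$ has a $\frac14$-net with at most $9^a$ points. By a union bound, a.a.s. every $a\times a$ submatrix of $\hat A$ has norm $O(\sqrt{a\log n})$, for all $a$ simultaneously.

Given $w\ne0$, let $a=\lceil\|w\|_1^2/\|w\|_2^2\rceil$. Split $w$ into blocks $w^1,w^2,\dots$ of $a$ coordinates each (the last may be shorter), in decreasing order of absolute value. Then $\|w^{j+1}\|_2\le\|w^j\|_1/\sqrt a$, so $\sum_j\|w^j\|_2\le2\|w\|_2$. Consequently,

$$|w^T\hat Aw|\lesssim\sqrt{a\log n}\,\|w\|_2^2\lesssim\sqrt{\log n}\,\|w\|_1\|w\|_2 .$$

The statement about $\theta_6$ follows from Theorem 5 and $\theta_6\ge\alpha$. $\square$

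One can see why the construction has no quartic analogue. The second derivative of $\sum_{i,j}\hat A_{ij}x_i^2x_j^2$ contains the term $4\sum_{i,j}\hat A_{ij}x_i^2v_j^2$. This has no cancellation when $v=e_j$ and $x$ is spread over the non-neighbours of $j$. With three indices, fixing one still leaves a full quadratic form in $\hat A$, as in (9).

### 5.2 Near-optimal ovals

The next lemma separates convexity from combinatorics. One polynomial, $N$, supplies curvature. Another, $Z$, measures the distance from being a stable vector, and need not be convex. The resulting degree is independent of $n$.

**Lemma 3** *For all $K\ge1$ and $\delta,\epsilon>0$, there is an integer $d$ with the following property. Let $G$ be any graph, $\ell$ an affine function, and $N$ and $Z$ polynomials of degree at most six. Suppose that:*

*(i) $N$ is convex and $N\ge1$ everywhere;*

*(ii) for some $N_0\le K$, every stable vector has $N=N_0$ and $Z=0$;*

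*(iii) $|\ell|+|Z|\le KN^3$ and $(\ell')^2+(Z')^2+|Z''|\le KN^3N''$ for all $x$ and $v$;*

*(iv) $Z(x)<\delta$ implies $\ell(x)\le0$.*

*Then $\ell\le\epsilon$ throughout some oval of degree $d$.*

**Proof.** Let $\psi(s)=\max\{s,0\}^3$. Fix a $C^2$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$. By (iv), we have $\psi(\ell)\phi(Z)=\psi(\ell)$ on all of $\mathbb R^n$. This function is convex and vanishes at the stable vectors, but it is not a polynomial.

Let $\eta=\min\{1/2,\epsilon^3/(K+2)\}$. Choose polynomials $\tilde\psi$ and $\tilde\phi$, with $\tilde\phi(0)=0$, that approximate $\psi$ and $\phi$ in the $C^2$ norm on $[-64K^4,64K^4]$. Put

$$r(s,z)=\tilde\psi(s)\tilde\phi(z)-\psi(s)\phi(z),\qquad\bar r(x)=r(\ell(x),Z(x)).$$

By the chain rule,

$$\bar r''=r_{ss}(\ell')^2+2r_{sz}\ell'Z'+r_{zz}(Z')^2+r_zZ''.$$

By (iii), a sufficiently accurate approximation ensures that

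$$|\bar r|\le\eta\quad\text{and}\quad|\bar r''|\le\eta N''\qquad\text{wherever }N\le4K. \tag{12}$$

Moreover, $r$ and its first two derivatives grow at most polynomially. So, by (iii) again, there is a constant $b$ with

$$|\bar r|\le bN^b\quad\text{and}\quad|\bar r''|\le bN^bN''\qquad\text{everywhere}. \tag{13}$$

Next, choose an integer $M\ge2$ so large that $\Phi(s)=(s/(2K))^M$ satisfies

$$\Phi(K)\le\eta,\qquad\min\Big\{\Phi(s),\frac{d\Phi}{ds}(s)\Big\}\ge bs^b+1\quad(s\ge4K).$$

All of these choices depend only on $K$, $\delta$ and $\epsilon$. The same is therefore true of an upper bound on the degree of

$$f=\tilde\psi(\ell)\tilde\phi(Z)+\eta(N-N_0)+\Phi(N)-\Phi(N_0).$$

By (ii), $f$ vanishes at every stable vector. Its first term equals $\psi(\ell)+\bar r$, and so

$$f''\ge\bar r''+\Big(\eta+\frac{d\Phi}{ds}(N)\Big)N''\ge0,$$

using (12) where $N\le4K$ and (13) elsewhere. Thus $f$ defines an oval.

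Where $N\ge4K$, we have $f\ge-bN^b+\Phi(N)-\eta>0$. Where $N<4K$, we have $f\ge\psi(\ell)-(K+2)\eta$. Hence $\psi(\ell)\le\epsilon^3$ on the oval. $\square$

**Theorem 6** *Let $\epsilon>0$.*

*(a) There is a $d=d(\epsilon)$ such that, a.a.s., $\theta_d(G_{n,1/2})\le(1+\epsilon)\,\alpha(G_{n,1/2})$.*

*(b) For every $\Delta$, there is a $d=d(\Delta,\epsilon)$ such that $\theta_d(G)\le(1+\epsilon)\,\alpha(G)$ for all graphs $G$ with maximum vertex degree at most $\Delta$.*

**Proof.** We may assume that $\epsilon\le1$. In both parts, we round a point $x$ to the set $U=\{i:x_i\ge1/2\}$. Writing $E(U)$ for the set of edges spanned by $U$, we have

$$\|x-\chi^U\|_2^2\le4\sum_ix_i^2(x_i-1)^2,\qquad|E(U)|\le16\sum_{\{i,j\}\in E}x_i^2x_j^2. \tag{14}$$

(a) By Corollary 2, there is an absolute constant $C_0\ge1$ such that $k=C_0\log_2n$ is a.a.s. at least $900\kappa(G)^2$. Let $f$ be the sextic defined by (8), and put

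$$N=f+65,\qquad\ell=\sigma-\frac{2+2\epsilon}{C_0},\qquad\omega=\frac1{k^2}\sum_{\{i,j\}\in E}x_i^2x_j^2,$$

$$Z=(\rho_4-2\rho_3+\rho_2)+(\rho_2-\sigma)^2+\omega .$$

The three terms of $Z$ are non-negative. By (11), $N\ge1+\rho_2+\rho_6+(\sigma-8)^2$, and conditions (i) and (ii) of Lemma 3 follow.

By (2) and (10), each $F\in\{\sigma,\rho_2,\rho_3,\rho_4\}$ satisfies $|F|\lesssim N$, $(F')^2\lesssim NN''$ and $|F''|\lesssim N''$. Cauchy–Schwarz also gives $\omega\le\rho_2^2$, $(\omega')^2\lesssim\rho_2^3\nu_0$ and $|\omega''|\lesssim\rho_2\nu_0$. Together these give (iii), with an absolute constant $K\ge65$.

For (iv), let $s=\lceil(2+\epsilon)\log_2n\rceil$. Choose $\zeta\in(0,1/2)$ so that its binary entropy $\mathrm H(\zeta)$ satisfies $(1-\mathrm H(\zeta))(2+\epsilon)>2$. The expected number of $s$-sets spanning at most $\zeta\binom s2$ edges is at most

$$n^s\,2^{-(1-\mathrm H(\zeta))\binom s2}=o(1).$$

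So a.a.s. there are no such sets. Suppose now that $Z(x)<\delta$, where $\delta\le\zeta/(16C_0^2)$. By (14), $|E(U)|\le16\delta k^2\le\zeta\binom s2$, which forces $|U|<(2+\epsilon)\log_2n$. Using (14) again,

$$\sigma\le\rho_2+\sqrt\delta\le\Big(\sqrt{(2+\epsilon)/C_0}+2\sqrt\delta\Big)^2+\sqrt\delta .$$

This gives (iv) for a small enough $\delta$ that depends only on $\epsilon$.

Lemma 3, with accuracy $\epsilon/C_0$, now provides an oval with bound at most $(2+3\epsilon)\log_2n$. As $\alpha=(2+o(1))\log_2n$ a.a.s., the claim follows on rescaling $\epsilon$.

(b) Here implied constants may depend on $\Delta$. Take $k=n$, and put

$$N=(\Delta+2)^2+\rho_4+\rho_2-2\sigma+\frac1n\sum_{\{i,j\}\in E}\Big((x_i^2+x_j^2)^2-x_i-x_j\Big),$$

$$\omega=\frac1n\sum_{\{i,j\}\in E}x_i^2x_j^2,\qquad Z=\rho_4-2\rho_3+\rho_2+\omega,\qquad\ell=\sigma-\frac{\alpha(G)}n-\epsilon .$$

The linear part of $N$ is at least $-(\Delta+2)\sqrt{\rho_2}$. Hence

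$$N\ge1+\frac{\rho_2}2+\rho_4+\omega,\qquad N''\ge2\nu_0+12\nu_2+\frac4n\sum_{\{i,j\}\in E}(x_i^2+x_j^2)(v_i^2+v_j^2).$$

So (i) holds, and (ii) holds with $N_0=(\Delta+2)^2$.

Cauchy–Schwarz gives $\sigma^2\le\rho_2$, $(\sigma')^2\le\nu_0$, $(\rho_4')^2\le16\rho_4\nu_2$ and $(\omega')^2\lesssim\omega N''$. Together with (2), this shows that each $F\in\{\sigma,\rho_2,\rho_3,\rho_4,\omega\}$ satisfies $|F|\lesssim N$, $(F')^2\lesssim NN''$ and $|F''|\lesssim N''$. So (iii) holds with $K$ depending only on $\Delta$.

Suppose that $Z(x)<\delta$. Deleting one end of each edge in $E(U)$ leaves a stable set, so (14) gives $|U|\le\alpha(G)+16\delta n$. It also gives $\sigma\le|U|/n+2\sqrt\delta$. Thus (iv) holds when $16\delta+2\sqrt\delta\le\epsilon$.

Lemma 3 yields $\theta_d(G)\le\alpha(G)+2\epsilon n$. Since $n\le(\Delta+1)\alpha(G)$, it remains only to rescale $\epsilon$. $\square$

### 5.3 Graphs with no good oval

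Theorem 6 cannot be extended to all graphs, even with a large constant in place of $1+\epsilon$. Equip $\mathbb F_2^{2m}$ with a non-degenerate alternating form. Let $G_m$ be the graph on the non-zero vectors in which distinct vectors are adjacent when they are orthogonal.

**Theorem 7** *We have $\alpha(G_m)\le2m+1$, whereas $\theta_d(G_m)=\Omega(m^{1+1/d})$ as $m\to\infty$, for every fixed $d\ge2$.*

**Proof.** The Gram matrix of a stable set of size $s$ is $ee^T-I$, which has rank at least $s-1$ over $\mathbb F_2$. So $s\le2m+1$.

Every graph on at most $m$ vertices is induced by a linearly independent set in $G_m$. To see this, take a symplectic basis $a_1,b_1,\dots,a_m,b_m$. Represent vertex $i$ by $a_i$ plus the sum of the $b_j$ over the non-neighbours $j<i$.

From now on, constants may depend on $d$, and $m$ is large. Take an oval with finite bound $t$. Let $g$ be the polynomial from Lemma 1, averaged over the symplectic group. Averaging preserves all of its stated properties. Write its values on 0-1 vectors as

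$$g(\chi^U)=\sum_{S\subseteq U,\ |S|\le d}c_S .$$

Then $c_\emptyset=t$, $c_S=-1$ for singletons, and $c_S=0$ for larger stable sets. By Witt's extension theorem, if $S$ is linearly independent, $c_S$ depends only on the isomorphism type of the subgraph induced by $S$. We claim that, for such $S$,

$$|c_S|\lesssim t/m^{|S|}. \tag{15}$$

Let $j=|S|$, with $1\le j\le d$. Replace the vertices of the subgraph induced by $S$ with stable sets $S_1,\dots,S_j$ of size $a=\lfloor m/d\rfloor$, and its edges with complete bipartite graphs. Realise the resulting graph on a linearly independent set.

For $U_i\subseteq S_i$, the polynomial $(s_1,\dots,s_j)\mapsto g(\sum_is_i\chi^{U_i})$ takes values in $[0,t]$ on the simplex $\{s\ge0:\sum_is_i\le1\}$, by convexity. Its degree and number of variables are bounded, so its value at $(1,\dots,1)$ is $O(t)$.

By the invariance of the coefficients $c_S$, this value is a polynomial of degree at most $d$ in $|U_1|,\dots,|U_j|$. That polynomial is thus $O(t)$ on $\{0,\dots,a\}^j$. Interpolating on a subgrid of spacing $\lfloor a/d\rfloor$ shows that each of its coefficients of total degree $i$ is $O(t/m^i)$. Now $c_S$ is its mixed first difference at the origin, which is the sum of the coefficients of the monomials involving all $j$ variables. This proves (15).

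Finally, let $r=\lfloor m/2\rfloor$, $q=\lfloor m^{1/d}\rfloor$ and $k=rq$. Split the space into orthogonal symplectic subspaces of dimensions $2r$ and $2(m-r)$. In the first, choose a stable set $u_1,\dots,u_r$. In the second, take a totally isotropic subspace of dimension $m-r$. Choose in it $k$ vectors $w_{il}$ ($i\le r$, $l\le q$), any $d$ of which are linearly independent. A greedy choice works, since $(k+1)^d<2^{m-r}$.

The set $U=\{u_i+w_{il}\}$ induces a disjoint union of $r$ cliques of size $q$, and any $d$ of its elements are linearly independent. At most $k^j/r$ of its $j$-subsets contain an edge. By (15),

$$0\le g(\chi^U)\le t-k+O\Big(\frac tr\sum_{j=2}^d(k/m)^j\Big)\le O(t)-k .$$

Hence $t=\Omega(k)=\Omega(m^{1+1/d})$. $\square$

## 6 Concluding Remarks

The weakness of ellipsoids on random graphs is due to their degree. One convex constraint in the original space, tight at every stable vector, a.a.s. gives the right order of magnitude as soon as degree six is allowed.

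These ovals lie beyond the reach of sums of squares. If a polynomial $g$ from Lemma 1 were a sum of squares, the sum-of-squares relaxation of the same degree would have value at most $t$. By [2], the convex non-negative polynomials that come from our quartic and sextic ovals for $G_{n,1/2}$ are therefore a.a.s. not sums of squares.

Several questions remain:

- We have not tried to optimise the constant in Theorem 5. Is there one fixed degree, perhaps six, for which $\theta_d/\alpha$ tends to $1$ on random graphs?

- Theorem 4 gives a lower bound for quartics that can be polynomial in $n$, whereas the one in Theorem 7 is only polylogarithmic. How large can $\theta_6(G)/\alpha(G)$ be for a graph on $n$ vertices?

- For exact algorithms, one needs ovals whose convexity can be certified quickly. It would be useful to know whether restricted families of this kind give tangent cuts that improve on ellipsoidal ones for instances of moderate size.
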